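\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Reusable and Single-Use Side Information in Private Information Retrieval with Vanishing Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies single-server Private Information Retrieval with Reusable and Single-use Side Information (PIR-RSSI) when a vanishing leakage is allowed. A user wants one of $K$ messages, and knows $M_1$ reusable messages, whose identities are to be hidden, and $M_2\geq 1$ single-use messages, whose identities may be exposed. Under perfect privacy, Heidarzadeh and Sprintson showed that the two types cannot in general both be used to full effect. We keep the demand perfectly private and the recovery exact, but allow a leakage of $\eps$, in total variation, about the pair formed by the demand and the reusable set. We let $K\to\infty$ with $M_1/K\to p\in(0,1)$, $M_2=o(K)$ and $\eps\to0$, over message alphabets of size at least $K$. For fixed $M_2$ and $\ln(1/\eps)=o(K)$, we prove that the optimal download is $(1+o(1))K(1-p^{M_2+1})/(M_2+1)$ messages. For $M_2\to\infty$, the relevant parameter is $\theta=\lim\ln(1/\eps)/M_2$. The download $(K-M_1)/(M_2+1)$, which uses both types fully, is asymptotically attainable if and only if $\theta=0$, and the reusable messages give no first-order gain if $\theta=\infty$. For $p\leq 1/3$, we determine the asymptotic capacity for every $\theta$. The converses hold for all protocols, linear or not.
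\end{abstract}

\section{Introduction}
In this work, we consider the problem of \emph{Private Information Retrieval with Reusable and Single-use Side Information (PIR-RSSI)}, introduced by Heidarzadeh and Sprintson~\cite{HS}, under a statistical privacy requirement. A server holds $K$ messages, and a user who already has $M_1+M_2$ of them wants another one. The query has to conceal the identity of the wanted message, together with the identities of the $M_1$ messages that form the \emph{reusable side information (RSI)}. The other $M_2$ known messages form the \emph{single-use side information (SSI)}, and the query is free to reveal them. In~\cite{HS}, the query is exactly independent of the concealed indices. Here it is exactly independent of the demand, and within total variation distance $\eps$ of being independent of the demand and the RSI together.

This relaxation preserves the purpose of the RSI, which is to serve again in later retrievals. Suppose that the same RSI is used $N$ times, with demands and SSI drawn afresh and independently given the RSI. Total variation distance is subadditive over product distributions, so the whole transcript is within $N\eps$ of one that reveals nothing about the RSI or the demands. A leakage such as $\eps=2^{-128}$ therefore permits any realistic number of retrievals.

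The two types of side information were first studied, one at a time, by Kadhe \emph{et al.}~\cite{KGHERS}, and the resulting problems were related to MDS codes and locally recoverable codes in~\cite{KHSK}. Retrieval with imperfect privacy has been studied without side information (see, e.g.,~\cite{LKRGY,SATL}) and, recently, with side information~\cite{HB}. We are not aware of earlier work on leakage in the presence of both types.

By the results of~\cite{KGHERS}, RSI alone lowers the download from $K$ to $K-M_1$ messages, and SSI alone lowers it to $\lceil K/(M_2+1)\rceil$. If the two gains could be compounded, the download would be about $(K-M_1)/(M_2+1)$. We call this value the \emph{product bound}. It is shown in~\cite{HS} that the download
\begin{equation}\label{eq:HS}
\min\{K-M_1-M_2,\ \lceil K/(M_2+1)\rceil\}
\end{equation}
is achievable with perfect privacy, and is optimal when $M_1=1$ or $M_2=1$. It is also conjectured there to be optimal in general. The first term of~\eqref{eq:HS} treats the SSI as if it were private, and the second ignores the RSI. This leads to our question. Is the failure of the two types to cooperate caused by insisting on exactly zero leakage, and how much leakage is needed to reach the product bound?

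We answer this question for $K\to\infty$, $M_1/K\to p\in(0,1)$, $M_2=o(K)$ and $\eps\to0$. If $M_2$ is fixed and $\ln(1/\eps)=o(K)$, the optimal download is asymptotic to
\begin{equation}\label{eq:new}
\frac{K}{M_2+1}\left(1-p^{M_2+1}\right).
\end{equation}
This lies strictly between the product bound and~\eqref{eq:HS}. Thus a negligible leakage lets the two types cooperate, but only in part. The product bound is reached if and only if $\ln(1/\eps)=o(M_2)$. When $M_2\to\infty$ and $\eps$ decays exponentially in $M_2$, we find the exact first-order tradeoff between the download and the exponent, for all exponents if $p\leq1/3$, and for small exponents otherwise. Our schemes are simple combinations of those in~\cite{KGHERS}. The main work is in the converses, which rest on two inequalities for increasing families of sets.

\section{Problem Setup}
Bold-face symbols are random, and $[i]:=\{1,\dots,i\}$. Let $M_1,M_2\geq1$ and $K>M_1+M_2$. We abbreviate
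\[
s:=M_2,\qquad t:=M_2+1.
\]

The server stores the messages $\mathbf{X}_1,\dots,\mathbf{X}_K$. The user has a demand index $\mathbf{W}\in[K]$, an RSI index set $\mathbf{R}$ of size $M_1$, and an SSI index set $\mathbf{S}$ of size $M_2$, and knows $\mathbf{X}_{\mathbf{R}\cup\mathbf{S}}$. As in~\cite{HS}, we assume that:
\begin{enumerate}
\item The messages are independent and uniform on $\mathbb{F}_q^n$, each with entropy $B$.
\item The triple $(\mathbf{W},\mathbf{R},\mathbf{S})$ is uniform over all pairwise disjoint choices, and is independent of the messages.
\item The server knows this distribution, but not the realization.
\end{enumerate}
We also assume $q^n\geq K$. This is used only in Theorem~\ref{thm:ach}(a).

The user sends a discrete query $\mathbf{Q}$, generated from $(\mathbf{W},\mathbf{R},\mathbf{S})$ and private randomness, independently of the messages. The server returns an answer $\mathbf{A}$, which is a function of $\mathbf{Q}$ and the messages. The \emph{recoverability condition} is that, for every $(\mathrm{W},\mathrm{R},\mathrm{S},\mathrm{Q})$ of positive probability, $\mathbf{X}_{\mathrm{W}}$ is determined by the answer to $\mathrm{Q}$ and $\mathbf{X}_{\mathrm{R}\cup\mathrm{S}}$. For $0\leq\eps<1$, the \emph{$\eps$-privacy condition} is that $\mathbf{Q}$ is independent of $\mathbf{W}$, and
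\begin{equation}\label{eq:priv}
d_{\mathrm{TV}}\big(P_{\mathbf{W},\mathbf{R},\mathbf{Q}},\ P_{\mathbf{W},\mathbf{R}}\times P_{\mathbf{Q}}\big)\leq\eps,
\end{equation}
where $d_{\mathrm{TV}}$ is the total variation distance. The case $\eps=0$ is the problem of~\cite{HS}.

Let $D_\eps$ be the infimum of $H(\mathbf{A})/B$ over all protocols that meet both conditions. The \emph{capacity} is $1/D_\eps$. Our goal is to find $D_\eps$ to first order along sequences of parameters with
\begin{equation}\label{eq:regime}
\begin{gathered}
K\to\infty,\quad M_1/K\to p\in(0,1),\quad M_2=o(K),\\
\eps\to0,\quad \ln(1/\eps)/M_2\to\theta\in[0,\infty].
\end{gathered}
\end{equation}
The value $\eps=0$ is allowed, with $\ln(1/0)=\infty$. Note that $\theta=\infty$ if $M_2$ is bounded, and that $M_2\to\infty$ if $\theta$ is finite.

\section{Main Results}
Theorem~\ref{thm:conv} bounds the capacity from above, and Theorem~\ref{thm:ach} bounds it from below. They are proved in Sections~\ref{sec:conv} and~\ref{sec:ach}. For $0<p<1$ and $1-p\leq u\leq1$, define
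\[
G_p(u):=\ln\frac{u}{1-p}+\frac{1-u}{u}\ln\frac{1-u}{p}.
\]
Thus $uG_p(u)$ is the relative entropy of $\mathrm{Bernoulli}(u)$ with respect to $\mathrm{Bernoulli}(1-p)$. Since $G_p'(u)=u^{-2}\ln\frac{p}{1-u}$, the function $G_p$ increases from $0$ to $\ln\frac1{1-p}$. Let $u_p(\theta)$ be the solution of $G_p(u)=\theta$ if $\theta\leq\ln\frac1{1-p}$, and let $u_p(\theta):=1$ otherwise.

\begin{theorem}\label{thm:conv}
Assume~\eqref{eq:regime}.
\begin{itemize}
\item[(a)] If $\theta=\infty$, then $D_\eps\geq(1-p^t-o(1))K/t$.
\item[(b)] If $M_2\to\infty$, then
\[
D_\eps\geq\big(\min\{u_p(\theta),\tfrac32(1-p)\}-o(1)\big)K/t.
\]
\end{itemize}
\end{theorem}

The proof reveals the messages in random order and counts those that can be decoded from earlier ones. Suppose that a fraction $x>p$ has been revealed. A direct argument shows that the next message is decodable with probability at least about $((x-p)/(1-p))^s$, which yields only the product bound. For part~(a), we use hypercontractivity to improve this probability to $x^s$. For part~(b), we bias the RSI away from the messages that the decoder tends to need, and then compare two decoding sets.

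\begin{theorem}\label{thm:ach}
Let $\hat p:=M_1/K$.
\begin{itemize}
\item[(a)] For every $0<\eps<1$,
\[
D_\eps\leq\frac Kt(1-\hat p^{\,t})+1+\sqrt{\frac K{2t}\ln\frac2\eps}.
\]
\item[(b)] $D_\eps\leq\lceil uK/t\rceil$ holds for $u=1$, and for every $u\in(1-\hat p,1)$ with $tG_{\hat p}(u)\geq\ln(2/\eps)$.
\end{itemize}
\end{theorem}

Both schemes start from the Partition-and-Code scheme of~\cite{KGHERS}. The first compresses the sums of the parts with an MDS code, since the RSI determines about a fraction $\hat p^{\,t}$ of them. The second enlarges the parts, since the RSI covers a share of each. The case $u=1$ is already in~\cite{HS}.

\begin{corollary}\label{cor}
Assume~\eqref{eq:regime}.
\begin{itemize}
\item[(i)] If $M_2$ is fixed and $\ln(1/\eps)=o(K)$, then $D_\eps\sim(1-p^t)K/t$.
\item[(ii)] Let $M_2\to\infty$. If $\theta=\infty$ or $u_p(\theta)\leq\frac32(1-p)$, then $D_\eps\sim u_p(\theta)K/t$. For $p\leq1/3$, this covers every $\theta$.
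\item[(iii)] $D_\eps\sim(K-M_1)/t$ if and only if $\theta=0$.
\end{itemize}
\end{corollary}

\begin{proof}
Part~(i) combines Theorems~\ref{thm:conv}(a) and~\ref{thm:ach}(a). If $M_2\to\infty$, Theorem~\ref{thm:ach}(b) applies for large $K$ to $u=1$ and to every fixed $u\in(u_p(\theta),1)$. With Theorem~\ref{thm:conv}, this gives~(ii), and the case $\theta=0$ of~(ii) is the ``if'' part of~(iii). If $0<\theta<\infty$, the minimum in Theorem~\ref{thm:conv}(b) exceeds $1-p$. If $\theta=\infty$, Theorem~\ref{thm:conv}(a) applies, and $1-p^t\geq1-p^2>1-p$.
\end{proof}

\begin{remark}
Split $[K]$ into parts of size $t$. Up to an additive error of $t$, the value~\eqref{eq:HS} is the \emph{largest} number of parts that the complement of the RSI can meet, whereas~\eqref{eq:new} is the \emph{typical} number. For example, let $K=10^6$, $M_1=K/2$ and $M_2=1$. Perfect privacy costs $499{,}999$ messages by~\cite{HS}, while $\eps=2^{-128}$ costs fewer than $380{,}000$ by Theorem~\ref{thm:ach}(a).

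Theorem~\ref{thm:conv}(a) also applies to $\eps=0$. Under~\eqref{eq:regime}, it improves the product bound, which is the converse stated in~\cite{HS} for general $M_1,M_2$, by a factor asymptotic to $1+p+\dots+p^{M_2}$. If also $M_2\to\infty$, it shows that~\eqref{eq:HS} is optimal to first order.
\end{remark}

\begin{remark}
Theorem~\ref{thm:conv} and Corollary~\ref{cor} are unchanged if~\eqref{eq:priv} is replaced by $I(\mathbf{W},\mathbf{R};\mathbf{Q})\leq\eps$ nats. The converse uses~\eqref{eq:priv} only to bound the probability $e$, under the product distribution, of an event whose true probability is zero. For such an event, $I(\mathbf{W},\mathbf{R};\mathbf{Q})\geq\ln\frac1{1-e}\geq e$. In the other direction, our $\eps$-private schemes leak at most $\ln\frac1{1-\eps}$ nats, so it suffices to run them with $\eps/2$.
\end{remark}

\begin{remark}\label{rem:limits}
Some restriction is necessary in Corollary~\ref{cor}(ii). At the end of Section~\ref{sec:ach}, we show that $u_p(\theta)K/t$ is not optimal when $p\geq15/16$, $\theta=\ln\frac1{1-p}$ and $M_2=o(\sqrt K)$. We do not determine $D_\eps$ for finite $\theta$ with $u_p(\theta)>\frac32(1-p)$, or for fixed $M_2$ with $\eps$ exponentially small in $K$.
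\end{remark}

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}
We first reduce the converse to a question about families of sets, and then treat parts~(a) and~(b) separately.

Let $\mathrm{V}$ be a finite set. We write $\mu_x$ for the distribution of a random subset that contains each element independently with probability $x$. A family $\cF$ of subsets of $\mathrm{V}$ is \emph{increasing} if it is closed under taking supersets. For such a family, let
\[
\cF^+:=\{\mathrm{T}:\ \mathrm{T}\cup\mathrm{C}\in\cF\text{ for some }\mathrm{C}\text{ with }|\mathrm{C}|\leq s\}.
\]
This family is also increasing. Define
\[
\Phi_s(a,\beta):=\inf\int_0^1\mu_x(\cF)\,dx,
\]
where the infimum is over all finite $\mathrm{V}$ and all increasing $\cF$ with $\mu_a(\cF^+)\geq1-\beta$.

We need two lemmas. The first is a version of the area theorem for erasure channels~\cite{AKtB}. That theorem was earlier combined with threshold results for increasing families in~\cite{KKMPSU}.

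\begin{lemma}\label{lem:area}
Let $a,\beta\in(0,1)$, and put $\eps_a:=\eps+\Pb(\mathrm{Bin}(K-1,a)<M_1)$. Then
\[
D_\eps\geq K(1-\eps_a/\beta)\,\Phi_s(a,\beta).
\]
\end{lemma}

\begin{proof}
Consider any protocol. For a query $\mathrm{Q}$ and an index $\mathrm{W}$, let $\cF_{\mathrm{Q},\mathrm{W}}$ be the increasing family of all $\mathrm{T}\subseteq[K]\setminus\{\mathrm{W}\}$ such that $\mathbf{X}_{\mathrm{T}}$ and the answer to $\mathrm{Q}$ determine $\mathbf{X}_{\mathrm{W}}$.

Fix $\mathrm{Q}$ and an ordering of $[K]$, and let $\mathrm{T}_{\mathrm{W}}$ be the set of indices that precede $\mathrm{W}$. By the chain rule and the independence of the messages,
\begin{align*}
H(\mathbf{A}|\mathbf{Q}=\mathrm{Q})&\geq\sum_{\mathrm{W}}I(\mathbf{A};\mathbf{X}_{\mathrm{W}}|\mathbf{X}_{\mathrm{T}_{\mathrm{W}}},\mathbf{Q}=\mathrm{Q})\\
&\geq B\,|\{\mathrm{W}:\mathrm{T}_{\mathrm{W}}\in\cF_{\mathrm{Q},\mathrm{W}}\}|.
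\end{align*}
Order the indices by independent uniform labels in $[0,1]$. Given that $\mathrm{W}$ has label $x$, its set of predecessors has distribution $\mu_x$. Averaging over the labels and the query gives
\begin{equation}\label{eq:area}
H(\mathbf{A})/B\geq K\,\Ex\int_0^1\mu_x(\cF_{\mathbf{Q},\mathbf{W}})\,dx,
\end{equation}
where $\mathbf{W}$ is uniform and independent of $\mathbf{Q}$.

By recoverability, the event $\mathbf{R}\notin\cF^+_{\mathbf{Q},\mathbf{W}}$ has probability zero. By~\eqref{eq:priv}, it has probability at most $\eps$ under the product distribution. Under that distribution, given $(\mathbf{Q},\mathbf{W})$, the set $\mathbf{R}$ is a uniform $M_1$-subset of $[K]\setminus\{\mathbf{W}\}$. A $\mu_a$-distributed set can be coupled to contain such a subset whenever it has at least $M_1$ elements. Hence $\Ex[1-\mu_a(\cF^+_{\mathbf{Q},\mathbf{W}})]\leq\eps_a$. By Markov's inequality, $\mu_a(\cF^+_{\mathbf{Q},\mathbf{W}})\geq1-\beta$ with probability at least $1-\eps_a/\beta$. The lemma now follows from~\eqref{eq:area}.
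\end{proof}

Under~\eqref{eq:regime}, Hoeffding's inequality gives
\begin{equation}\label{eq:epsa}
\eps_a\leq\eps+e^{-\Omega(K)}\quad\text{for every fixed }a\in(p,1).
\end{equation}

The second lemma uses the hypercontractive inequality for the biased cube~\cite[Ch.~10]{OD}, in the following form. For all $a,\rho\in(0,1)$ there is $r\in(1,2)$, not depending on $\mathrm{V}$, such that $\Ex[f(\mathbf{T})f(\mathbf{T}')]\leq(\Ex|f(\mathbf{T})|^r)^{2/r}$ for every real function $f$. Here $\mathbf{T},\mathbf{T}'\sim\mu_a$, and the pairs of indicators of $j\in\mathbf{T}$ and $j\in\mathbf{T}'$ are independent over $j$, each with correlation coefficient $\rho$. With $c:=2/r-1\in(0,1)$, it follows that
\begin{equation}\label{eq:hyp}
\Ex[f(\mathbf{T})f(\mathbf{T}')]\leq(\Ex f(\mathbf{T}))^{1+c}\quad\text{if }0\leq f\leq1.
\end{equation}

The lemma says that a small set with no popular elements can be added to a random set almost undetectably, even if it is chosen after seeing much of that set. Its second-moment step follows the planting argument of~\cite{MNSZ}.

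\begin{lemma}\label{lem:plant}
For $0<a<b<1$, there is $c=c(a,b)\in(0,1)$ with the following property. Let $\mathbf{T},\mathbf{P}$ be jointly distributed subsets of a finite set, with $\mathbf{T}\sim\mu_a$, $|\mathbf{P}|\leq s$ and $\sum_j\Pb(j\in\mathbf{P})^2\leq\gamma s$. Let $b<x\leq1$ and $z:=(x-b)/(1-b)$, and let $\mathbf{J}\sim\mu_{(x-a)/(1-a)}$ be independent of $(\mathbf{T},\mathbf{P})$. Then the distribution of $\mathbf{T}\cup\mathbf{J}\cup\mathbf{P}$ is within total variation distance $\frac12\sqrt{z^{-s}\gamma^c}$ of $\mu_x$.
\end{lemma}

\begin{proof}
Write $\mathbf{J}=\mathbf{J}_1\cup\mathbf{J}_2$, with independent $\mathbf{J}_1\sim\mu_{(b-a)/(1-a)}$ and $\mathbf{J}_2\sim\mu_z$. Then $\mathbf{Y}:=\mathbf{T}\cup\mathbf{J}_1\sim\mu_b$ and $\mathbf{Y}\cup\mathbf{J}_2\sim\mu_x$. It suffices to bound the distance $\Delta$ between the distributions of $(\mathbf{Y},\mathbf{J}_2\cup\mathbf{P})$ and $(\mathbf{Y},\mathbf{J}_2)$.

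Let $(\mathbf{T}',\mathbf{P}')$ be a conditionally independent copy of $(\mathbf{T},\mathbf{P})$ given $\mathbf{Y}$. Given $\mathbf{Y}$, the density of $\mathbf{J}_2\cup\mathbf{P}$ with respect to $\mu_z$ is
\[
\mathrm{J}\mapsto\Ex\big[z^{-|\mathbf{P}|}\,1\{\mathbf{P}\subseteq\mathrm{J}\}\,\big|\,\mathbf{Y}\big].
\]
Its second moment under $\mu_z$ is $\Ex[z^{-|\mathbf{P}\cap\mathbf{P}'|}|\mathbf{Y}]$. By the Cauchy--Schwarz inequality and the convexity of $k\mapsto z^{-k}$ on $[0,s]$,
\[
4\Delta^2\leq\Ex z^{-|\mathbf{P}\cap\mathbf{P}'|}-1\leq z^{-s}\,\Ex|\mathbf{P}\cap\mathbf{P}'|/s.
\]

Let $f_j(\mathrm{T}):=\Pb(j\in\mathbf{P}|\mathbf{T}=\mathrm{T})$ and $\pi_j:=\Pb(j\in\mathbf{P})$. Since $\mathbf{P}$ and $\mathbf{Y}$ are independent given $\mathbf{T}$, we have $\Pb(j\in\mathbf{P}\cap\mathbf{P}')=\Ex[f_j(\mathbf{T})f_j(\mathbf{T}')]$. The sets $\mathbf{T}$ and $\mathbf{T}'$ each retain the elements of $\mathbf{Y}$ independently with probability $a/b$. So~\eqref{eq:hyp} applies with $\rho=\frac{a(1-b)}{b(1-a)}\in(0,1)$. By H\"older's inequality,
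\[
\Ex|\mathbf{P}\cap\mathbf{P}'|\leq\sum_j\pi_j^{1+c}\leq\Big(\sum_j\pi_j\Big)^{1-c}\Big(\sum_j\pi_j^2\Big)^c\leq\gamma^cs.
\]
Thus $4\Delta^2\leq z^{-s}\gamma^c$.
\end{proof}

\subsection{Proof of Part (a)}
The family of all sets containing $s$ given elements satisfies $\mu_a(\cF^+)=1$ and $\mu_x(\cF)=x^s$. We show that it is essentially extremal. The division into a few popular elements and a remainder controlled by hypercontractivity is in the spirit of Friedgut's junta theorem~\cite{Fr}.

\begin{theorem}\label{thm:cube}
For $a\in(0,1)$ and $0<\delta<(1-a)/2$, there is $\Gamma=\Gamma(a,\delta)>0$ such that the following holds for every $s\geq1$. If $\cF$ is increasing and $\mu_a(\cF^+)\geq1-e^{-\Gamma s}$, then $\mu_x(\cF)\geq x^s-\delta$ for all $x\in[a+2\delta,1]$.
\end{theorem}

\begin{proof}
Let $b:=a+\delta$ and $c:=c(a,b)$. Choose a positive integer $L$ with $\delta^{-1/\delta}(4/L)^c\leq\delta^2$, and put
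\[
\Gamma:=L^2\ln\frac1{1-a}+\ln\frac2\delta.
\]

For $\mathrm{Z}\subseteq\mathrm{V}$, a \emph{$\mathrm{Z}$-completion} is a pair of jointly distributed sets $(\mathbf{T},\mathbf{C})$ such that $\mathbf{T}$ has distribution $\mu_a$ on the ground set $\mathrm{V}\setminus\mathrm{Z}$, the set $\mathbf{C}\subseteq\mathrm{V}$ has at most $s$ elements, and $\Pb(\mathbf{T}\cup\mathbf{C}\in\cF)\geq1-\delta/2$. Let $\Pi(\mathrm{Z})$ be the set of vectors $(\Pb(j\in\mathbf{C}))_{j\in\mathrm{V}}$ arising from $\mathrm{Z}$-completions. It has three properties.

First, $\Pi(\mathrm{Z})$ is compact and convex, because it is a linear image of a polytope of joint distributions. Second, $\Pi(\mathrm{Z}')\subseteq\Pi(\mathrm{Z})$ if $\mathrm{Z}\subseteq\mathrm{Z}'$. Indeed, a $\mathrm{Z}'$-completion becomes a $\mathrm{Z}$-completion when each element of $\mathrm{Z}'\setminus\mathrm{Z}$ is added to $\mathbf{T}$ independently with probability $a$. Third, $\Pi(\mathrm{Z})\neq\emptyset$ if $|\mathrm{Z}|\leq L^2s$. This is because $\mathbf{T}$ is a $\mu_a$-distributed subset of $\mathrm{V}$ conditioned to avoid $\mathrm{Z}$, so that
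\[
\Pb(\mathbf{T}\notin\cF^+)\leq e^{-\Gamma s}(1-a)^{-|\mathrm{Z}|}\leq\delta/2.
\]

We now choose $\mathrm{Z}$ by an energy increment argument. Start with $\mathrm{Z}_0:=\emptyset$. Let $\pi^{(i)}$ be the point of least Euclidean norm in $\Pi(\mathrm{Z}_i)$, and let
\[
\mathrm{Z}_{i+1}:=\mathrm{Z}_i\cup\{j:\pi^{(i)}_j>1/L\}.
\]
The entries of $\pi^{(i)}$ sum to at most $s$. Hence $|\mathrm{Z}_i|\leq iLs$, and $\pi^{(0)},\dots,\pi^{(L)}$ are all defined. Since $\pi^{(i+1)}$ lies in the convex set $\Pi(\mathrm{Z}_i)$, the minimality of $\pi^{(i)}$ gives
\[
\|\pi^{(i+1)}-\pi^{(i)}\|^2\leq\|\pi^{(i+1)}\|^2-\|\pi^{(i)}\|^2.
\]
The right-hand sides, for $0\leq i<L$, sum to at most $\|\pi^{(L)}\|^2\leq s$. Fix an $i<L$ for which the left-hand side is at most $s/L$. Let $\mathrm{Z}:=\mathrm{Z}_{i+1}$, and let $(\mathbf{T},\mathbf{C})$ be a $\mathrm{Z}$-completion with vector $\pi^{(i+1)}$. By the definition of $\mathrm{Z}$, the restriction of $\pi^{(i)}$ to $\mathrm{V}\setminus\mathrm{Z}$ has squared norm at most $s/L$. By the triangle inequality,
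\[
\sum_{j\notin\mathrm{Z}}\Pb(j\in\mathbf{C})^2\leq4s/L.
\]

Fix $x\in[a+2\delta,1]$. We may assume $x^s>\delta$. For $z=(x-b)/(1-b)$, we have
\[
\ln\frac1z\leq\frac1z-1=\frac{1-x}{x-b}\leq\frac1\delta\ln\frac1x,
\]
and so $z^{-s}\leq\delta^{-1/\delta}$. Apply Lemma~\ref{lem:plant} on the ground set $\mathrm{V}\setminus\mathrm{Z}$, with $\mathbf{P}:=\mathbf{C}\setminus\mathrm{Z}$ and $\gamma:=4/L$. Let $\mathbf{J}'$ have distribution $\mu_x$ on $\mathrm{Z}$, independently of everything else. Then the distribution of $\mathbf{T}\cup\mathbf{J}\cup\mathbf{P}\cup\mathbf{J}'$ is within $\delta/2$ of $\mu_x$ on $\mathrm{V}$. This set belongs to $\cF$ whenever $\mathbf{T}\cup\mathbf{C}\in\cF$ and $\mathbf{C}\cap\mathrm{Z}\subseteq\mathbf{J}'$, which happens with probability at least $(1-\delta/2)x^s$. Therefore $\mu_x(\cF)\geq x^s-\delta$.
\end{proof}

To deduce part~(a), fix $a\in(p,1)$ and $0<\delta<(1-a)/2$, and put $y:=a+2\delta$. Since $\min\{x^s,\delta\}\leq\sqrt\delta\,x^{s/2}$, Theorem~\ref{thm:cube} gives
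\[
\Phi_s(a,e^{-\Gamma s})\geq\int_y^1\big(x^s-\min\{x^s,\delta\}\big)dx\geq\frac{1-y^t-2\sqrt\delta}{t}.
\]
Because $\theta=\infty$ and $s=o(K)$, \eqref{eq:epsa} shows that $\eps_ae^{\Gamma s}\to0$. By Lemma~\ref{lem:area},
\[
tD_\eps/K\geq1-y^t-2\sqrt\delta-o(1).
\]
Finally, $y^t-p^t\leq(y-p)ty^{t-1}\leq(y-p)/(1-y)$ for every $t$. Letting $a\downarrow p$ and $\delta\downarrow0$ completes the proof.

\subsection{Proof of Part (b)}
First suppose that $\theta=0$, so that $u_p(\theta)=1-p$. For $x\geq a$, a $\mu_x$-distributed set is the union of independent sets $\mathbf{T}\sim\mu_a$ and $\mathbf{J}\sim\mu_{(x-a)/(1-a)}$. If $\mathbf{T}\in\cF^+$, then $\mathbf{J}$ supplies the at most $s$ missing elements with probability at least $((x-a)/(1-a))^s$. Integrating over $x$ gives $\Phi_s(a,\beta)\geq(1-\beta)(1-a)/t$. The claim follows from Lemma~\ref{lem:area} and~\eqref{eq:epsa}, on letting $K\to\infty$ and then $a\downarrow p$ and $\beta\downarrow0$.

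For $\theta>0$, we use the following result.

\begin{theorem}\label{thm:tilt}
Fix $a\in(0,1)$, a number $u\in(1-a,1)$ with $u\leq\frac32(1-a)$, and $\theta'>G_a(u)$. Then
\[
\liminf_{s\to\infty}\ s\,\Phi_s(a,e^{-\theta's})\geq u.
\]
\end{theorem}

\begin{proof}
Let $\cF$ be increasing with $\mu_a(\cF^+)\geq1-e^{-\theta's}$. All error terms below are uniform in $\mathrm{V}$ and $\cF$. We work with complements, and write $v:=1-a$. Call $\mathrm{U}\subseteq\mathrm{V}$ \emph{good} if $\mathrm{V}\setminus\mathrm{U}\in\cF^+$, and \emph{bad} otherwise. Thus a $\mu_v$-distributed set is bad with probability at most $e^{-\theta's}$. For each good $\mathrm{U}$, fix $\mathrm{C}(\mathrm{U})\subseteq\mathrm{U}$ of size at most $s$ with $(\mathrm{V}\setminus\mathrm{U})\cup\mathrm{C}(\mathrm{U})\in\cF$. For bad $\mathrm{U}$, let $\mathrm{C}(\mathrm{U}):=\emptyset$. Define
\[
f_j(\mathrm{U}):=1\{j\in\mathrm{C}(\mathrm{U}\cup\{j\})\},
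\]
and note that $f_j(\mathrm{U})$ does not depend on whether $j\in\mathrm{U}$.

\emph{Step 1: A biased distribution.}
For $\alpha\in[0,1]^{\mathrm{V}}$, let $\mathbf{U}$ contain each $j$ independently with probability
\[
v_j:=(1-\alpha_j)v+\alpha_ju.
\]
The map $\alpha\mapsto(\Ex f_j(\mathbf{U}))_{j\in\mathrm{V}}$ is a continuous map of $[0,1]^{\mathrm{V}}$ into itself. By Brouwer's fixed point theorem, we may choose $\alpha$ so that $\alpha_j=\Ex f_j(\mathbf{U})$ for all $j$. Then
\begin{equation}\label{eq:fix}
\sum_j\alpha_jv_j=\Ex|\mathrm{C}(\mathbf{U})|\leq s.
\end{equation}
We have $v_j\geq v$, and also $v_j\geq(2+\alpha_j)u/3$ because $v\geq2u/3$. Hence
\begin{equation}\label{eq:sums}
\sum_j\alpha_j\leq\frac sv,\qquad\sum_j(2\alpha_j+\alpha_j^2)\leq\frac{3s}u.
\end{equation}

\emph{Step 2: $\mathbf{U}$ is good with probability $1-o(1)$.}
For $y\in[v,u]$, the inequality $\ln\frac a{1-y}\leq\frac{y-v}{1-y}$ gives
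\[
G_a''(y)=\frac1{y^2(1-y)}-\frac2{y^3}\ln\frac a{1-y}\geq\frac{2v-y}{y^3(1-y)}>0.
\]
Since $G_a(v)=0$, it follows that $G_a(v_j)\leq\alpha_jG_a(u)$. Let $\Lambda(\mathrm{U}):=\ln(\Pb(\mathbf{U}=\mathrm{U})/\mu_v(\mathrm{U}))$. By~\eqref{eq:fix},
\[
\Ex\Lambda(\mathbf{U})=\sum_jv_jG_a(v_j)\leq sG_a(u).
\]
Moreover, $\Lambda(\mathbf{U})$ is a sum of independent terms, and the two values of the $j$th term differ by
\[
\int_v^{v_j}\frac{dy}{y(1-y)}\leq\frac{\alpha_j}{v(1-u)}.
\]
By~\eqref{eq:sums}, the variance of $\Lambda(\mathbf{U})$ is $O(s)$. Fix $\theta''$ with $G_a(u)<\theta''<\theta'$. By Chebyshev's inequality,
\[
\Pb(\mathbf{U}\text{ is bad})\leq\Pb(\Lambda(\mathbf{U})>\theta''s)+e^{(\theta''-\theta')s}=o(1).
\]

\emph{Step 3: Two weakly correlated copies.}
Let $\kappa:=s^{-1/2}$, with $s$ so large that $\kappa<v$. Draw $\mathbf{U}_0\sim\mu_\kappa$. Form $\mathbf{U}_1$ and $\mathbf{U}_2$ from $\mathbf{U}_0$, independently of each other, by adding each missing $j$ independently with probability $(v_j-\kappa)/(1-\kappa)$. Both are distributed as $\mathbf{U}$, so the event $\mathcal{E}$ that both are good has probability $1-o(1)$. For $i=1,2$, put
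\[
\mathbf{C}_i:=\mathrm{C}(\mathbf{U}_i)\cap\mathbf{U}_0,\qquad\mathbf{N}_i:=1+|\mathbf{C}_i|,
\]
and put $\mathbf{N}_0:=1+|\mathbf{C}_1\cap\mathbf{C}_2|$.

An element $j$ is in $\mathbf{C}_i$ exactly when $j\in\mathbf{U}_0$ and $f_j(\mathbf{U}_i)=1$. Hence $\Pb(j\in\mathbf{C}_i)=\kappa\alpha_j$ and $\Pb(j\in\mathbf{C}_1\cap\mathbf{C}_2)=\kappa\,\Ex[f_j(\mathbf{U}_1)f_j(\mathbf{U}_2)]$. The indicators of $k\in\mathbf{U}_1$ and $k\in\mathbf{U}_2$ have correlation coefficient $\rho_k=\frac{\kappa(1-v_k)}{v_k(1-\kappa)}\in[0,\kappa/v]$. Expand $f_j$ in the orthonormal basis formed by the products of the standardized indicators, with coefficients $\hat f_j(\mathrm{J})$. Then
\[
\Ex[f_j(\mathbf{U}_1)f_j(\mathbf{U}_2)]=\sum_{\mathrm{J}\subseteq\mathrm{V}}\hat f_j(\mathrm{J})^2\prod_{k\in\mathrm{J}}\rho_k\leq\alpha_j^2+\frac\kappa v\alpha_j.
\]
Together with~\eqref{eq:sums}, this gives
\begin{equation}\label{eq:N}
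\Ex[\mathbf{N}_0+\mathbf{N}_1+\mathbf{N}_2]\leq3+\frac{3\kappa s}u+\frac{\kappa^2s}{v^2}=\frac{3\sqrt s}u+O(1).
\end{equation}

\emph{Step 4: The integral.}
For $y\in[0,1]$, retain each element of $\mathbf{U}_0$ independently with probability $y$. The complement of the retained set has distribution $\mu_{1-\kappa y}$. On $\mathcal{E}$, if the retained set avoids $\mathbf{C}_i$ for some $i\in\{1,2\}$, then its complement contains $(\mathrm{V}\setminus\mathbf{U}_i)\cup\mathrm{C}(\mathbf{U}_i)$ and lies in $\cF$. Given $\mathbf{U}_0,\mathbf{U}_1,\mathbf{U}_2$, the probability of avoiding $\mathbf{C}_1$ or $\mathbf{C}_2$ is
\[
(1-y)^{|\mathbf{C}_1|}+(1-y)^{|\mathbf{C}_2|}-(1-y)^{|\mathbf{C}_1\cup\mathbf{C}_2|}.
\]
Its integral over $y\in[0,1]$ is
\[
\frac1{\mathbf{N}_1}+\frac1{\mathbf{N}_2}-\frac1{\mathbf{N}_1+\mathbf{N}_2-\mathbf{N}_0}\geq\frac3{\mathbf{N}_0+\mathbf{N}_1+\mathbf{N}_2}.
\]
To verify this inequality, regard $\mathbf{N}_0$ as a real variable in $[0,\min\{\mathbf{N}_1,\mathbf{N}_2\}]$. The left-hand side is concave and the right-hand side is convex, so it suffices to check the endpoints. At the lower endpoint, the claim is $1/\mathbf{N}_1+1/\mathbf{N}_2\geq4/(\mathbf{N}_1+\mathbf{N}_2)$. At the upper endpoint, the left-hand side is $1/\mathbf{N}_0$, and the right-hand side is at most that.

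By the Cauchy--Schwarz inequality and~\eqref{eq:N}, we conclude that
\begin{align*}
\int_0^1\mu_x(\cF)\,dx&\geq\kappa\,\Ex\Big[\frac{3\cdot1_{\mathcal{E}}}{\mathbf{N}_0+\mathbf{N}_1+\mathbf{N}_2}\Big]\\
&\geq\frac{3\kappa\,\Pb(\mathcal{E})^2}{\Ex[\mathbf{N}_0+\mathbf{N}_1+\mathbf{N}_2]}\geq\frac{u-o(1)}s.\qedhere
\end{align*}
\end{proof}

To deduce part~(b) for $\theta>0$, fix $u$ with
\[
1-p<u<\min\{u_p(\theta),\tfrac32(1-p)\}.
\]
Then $u<1$ and $G_p(u)<\theta$. By continuity, we can fix $a\in(p,1)$ and $\theta'$ such that $u\leq\frac32(1-a)$ and $G_a(u)<\theta'<\theta$. Since $s\to\infty$ and $s=o(K)$, \eqref{eq:epsa} gives $\eps_ae^{\theta's}\to0$. Lemma~\ref{lem:area} and Theorem~\ref{thm:tilt} yield $\liminf tD_\eps/K\geq u$. Letting $u$ increase to the minimum above completes the proof.

\section{Proof of Theorem~\ref{thm:ach}}\label{sec:ach}
Each of our schemes applies a fixed encoding to randomly permuted messages, as in~\cite{KHSK}. We first settle privacy and recoverability for all of them at once.

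Consider a map $E:(\mathbb{F}_q^n)^K\to(\mathbb{F}_q^n)^d$, and call its input coordinates \emph{positions}. For a position $w$, let $\cF_w$ be the increasing family of all $\mathrm{T}\subseteq[K]\setminus\{w\}$ such that the output of $E$ and the inputs at $\mathrm{T}$ determine the input at $w$.

\begin{lemma}\label{lem:perm}
If $\mu_{\hat p}(\cF_w^+)\geq1-\eps/2$ for every position $w$, then $D_\eps\leq d$.
\end{lemma}

\begin{proof}
Let $e_w$ be the fraction of the $M_1$-subsets of $[K]\setminus\{w\}$ that are not in $\cF_w^+$. Since $\cF_w^+$ is increasing, the corresponding fraction for any smaller size is at least $e_w$. A binomial variable with an integer mean has that mean as its median~\cite{KB}. Hence
\[
\Pb(\mathrm{Bin}(K-1,\hat p)\leq M_1)\geq\Pb(\mathrm{Bin}(K,\hat p)\leq M_1)\geq\tfrac12,
\]
and it follows that $e_w\leq\eps<1$.

Independently of $(\mathbf{W},\mathbf{R},\mathbf{S})$, the user draws a uniform position $\mathbf{w}$, and then a uniform $M_1$-element member $\mathbf{T}$ of $\cF^+_{\mathbf{w}}$. The user picks an $M_2$-set $\mathbf{C}$, disjoint from $\mathbf{T}\cup\{\mathbf{w}\}$, with $\mathbf{T}\cup\mathbf{C}\in\cF_{\mathbf{w}}$. (A smaller set can be padded, since $K>M_1+M_2$.) The query is a permutation $\boldsymbol\sigma$ of $[K]$, chosen uniformly among those that map $(\mathbf{w},\mathbf{T},\mathbf{C})$ to $(\mathbf{W},\mathbf{R},\mathbf{S})$. The answer is $E(\mathbf{X}_{\boldsymbol\sigma(1)},\dots,\mathbf{X}_{\boldsymbol\sigma(K)})$, whose entropy is at most $dB$. The recoverability condition holds by the choice of $\mathbf{C}$.

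Since $(\mathbf{W},\mathbf{R},\mathbf{S})$ is uniform, $\boldsymbol\sigma$ is a uniform permutation for each value of $(\mathbf{w},\mathbf{T},\mathbf{C})$, and so is independent of this triple. Given the query, $\mathbf{W}=\boldsymbol\sigma(\mathbf{w})$ is therefore uniform. Given the query and $\mathbf{W}$, the set $\mathbf{R}$ is uniform over a fraction $1-e_{\mathbf{w}}\geq1-\eps$ of the $M_1$-subsets of $[K]\setminus\{\mathbf{W}\}$. This proves the $\eps$-privacy condition, and also shows that $I(\mathbf{W},\mathbf{R};\mathbf{Q})\leq\ln\frac1{1-\eps}$ nats.
\end{proof}

\emph{Compressed partition scheme (part (a)):}
Split the positions into $m:=\lceil K/t\rceil\geq2$ parts of size at most $t$. Put
\[
\lambda:=\sqrt{\frac{m-1}2\ln\frac2\eps},\qquad k:=\max\{0,\lceil(m-1)\hat p^{\,t}-\lambda\rceil\},
\]
and $d:=m-k$. Identify $\mathbb{F}_q^n$ with the field of order $q^n\geq m$. The map $E$ forms the sum of each part, and multiplies the vector of the $m$ sums by a $d\times m$ Vandermonde matrix with distinct nodes. Any $d$ columns of this matrix are linearly independent. So the output, together with any $k$ of the sums, determines all the sums.

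Fix $w$. Every $\mathrm{T}$ that contains at least $k$ whole parts is in $\cF_w^+$. Indeed, such a set determines the sum of the part of $w$, and that part has at most $s$ other positions. Under $\mu_{\hat p}$, the $m-1$ parts that avoid $w$ are contained in the random set independently, each with probability at least $\hat p^{\,t}$. By Hoeffding's inequality, fewer than $k$ of them are contained with probability at most $e^{-2\lambda^2/(m-1)}=\eps/2$. Lemma~\ref{lem:perm} gives
\[
D_\eps\leq d\leq(m-1)(1-\hat p^{\,t})+1+\lambda,
\]
and part~(a) follows from $m-1\leq K/t$.

\emph{Enlarged partition scheme (part (b)):}
Let $\tau:=\lceil t/u\rceil$. Split the positions into $d:=\lceil K/\tau\rceil\leq\lceil uK/t\rceil$ parts of size at most $\tau$, and let $E$ output the sum of each part. Fix $w$, and let $\mathbf{N}$ count the other positions of its part that are missing from a $\mu_{\hat p}$-distributed set. The set is in $\cF_w^+$ unless $\mathbf{N}\geq t$. For $u=1$, this cannot happen. For $1-\hat p<u<1$, put $\ell:=\ln\frac{u\hat p}{(1-u)(1-\hat p)}>0$. Since $\tau-1\leq t/u$, the Chernoff bound gives
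\begin{equation}\label{eq:chern}
\Pb(\mathbf{N}\geq t)\leq e^{-\ell t}\big(\hat p+(1-\hat p)e^\ell\big)^{t/u}=e^{-tG_{\hat p}(u)}.
\end{equation}
By assumption, this is at most $\eps/2$, so Lemma~\ref{lem:perm} proves part~(b).

\emph{Grid scheme (Remark~\ref{rem:limits}):}
Assume~\eqref{eq:regime} with $p\geq15/16$, $\theta=\ln\frac1{1-p}$ and $M_2=o(\sqrt K)$. Then $u_p(\theta)=1$, and
\[
2G_p(\tfrac12)=\ln\frac1{16p^2(1-p)^2}>\theta.
\]
Fix $u\in(1-p,\frac12)$ with $2G_p(u)>\theta$, and let $\tau:=\lceil t/u\rceil$. Arrange the positions in $\lceil K/\tau^2\rceil$ arrays of size $\tau\times\tau$, the last possibly incomplete. Let $E$ output all row sums and all column sums, so that $d\leq2K/\tau+2\tau$. Each position $w$ can be decoded from its row or from its column, and these share only $w$. By~\eqref{eq:chern}, $1-\mu_{\hat p}(\cF_w^+)\leq e^{-2tG_{\hat p}(u)}$, which is at most $\eps/2$ for large $K$. Lemma~\ref{lem:perm} gives $\limsup tD_\eps/K\leq2u<u_p(\theta)$.

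\end{document}
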